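\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,paralist,algorithm,algorithmic}
\usepackage[round]{natbib}

\def \K {\mathcal{K}}
\def \HH {\mathcal{H}}
\def \F {\mathcal{F}}
\def \U {\mathcal{U}}
\def \uu {\mathbf{u}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \w {\mathbf{w}}
\def \g {\mathbf{g}}
\def \ze {\mathbf{0}}
\def \bl {\boldsymbol{\ell}}
\DeclareMathOperator{\DR}{DR}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Non-stationary Delayed Online Convex Optimization:\\ A Proof with One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For online convex optimization with arbitrary delays, Wan et al.\ proved that their algorithm Mild-OGD has dynamic regret $O(\sqrt{\bar{d}T(P_T+1)})$ when gradients arrive in order, and $O(\sqrt{dT(P_T+1)})$ in general. Here $T$ is the horizon, $P_T$ the path-length of the comparators, $\bar{d}$ the average delay, and $d$ the maximum delay. We give a short, self-contained proof of this theorem, for the same algorithm and parameters and with no loss in any constant. A single potential covers both levels of the algorithm. It contains the square of the number of outstanding gradients, and the drop in this square pays for each stale update. The only other ingredient is a one-step lemma in which delays play no role. A few more lines show that Mild-OGD attains the average-delay rate even when gradients arrive out of order.
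\end{abstract}

\section{Introduction}
Online convex optimization (OCO) is a repeated game between a player and an adversary. In round $t\in[T]$, the player commits to a point $\x_t$ in a convex set $\K\subseteq\mathbb{R}^n$ and pays $f_t(\x_t)$ for a convex loss $f_t$. Its feedback is the gradient $\g_t=\nabla f_t(\x_t)$. When feedback is delayed, $\g_t$ becomes available only at the end of round $t+d_t-1$, for an arbitrary integer $d_t\geq1$. We write $d=\max_t d_t$ and $\bar{d}=\sum_{t=1}^Td_t/T$.

If the environment drifts, a fixed decision is a weak benchmark. Following \citet{Zinkevich03}, one competes instead with a sequence $\uu_1,\dots,\uu_T\in\K$, and bounds the dynamic regret in terms of the path-length:
\[
\DR=\sum_{t=1}^T\big(f_t(\x_t)-f_t(\uu_t)\big),\qquad P_T=\sum_{t=2}^T\|\uu_t-\uu_{t-1}\|_2 .
\]
\citet{Wan24,Wan25} addressed delays and drift together with Mild-OGD, which aggregates several copies of delayed online gradient descent (OGD) by delayed Hedge. Their main theorem \citep[Theorem 2]{Wan25} is an explicit bound of order $\sqrt{\bar{d}T(P_T+1)}$ for in-order feedback, and of order $\sqrt{dT(P_T+1)}$ otherwise.

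Its proof handles delays separately at the two levels. For OGD, the regret is re-indexed by the arrival permutation and split into three sums, and a further lemma controls how far the permutation moves an index in either direction. For Hedge, the weights are rewritten as follow-the-regularized-leader (FTRL) and compared with a second, non-delayed run. That comparison uses the strong convexity of the entropy and two imported lemmas. This paper shows that one telescoping sum suffices.
\begin{compactitem}
\item First, we prove the theorem in its explicit form, with a slightly smaller additive term. The proof follows the actual run of the algorithm and cites no result from online learning.
\item Second, by changing one choice in that proof, we obtain $O(\sqrt{\bar{d}T(P_T+1)})$ dynamic regret for Mild-OGD under every arrival order.
\end{compactitem}

There are two ideas. The first is to regard the Hedge weights and the iterate of one expert as a single state. The linearized regret of each round is an affine function of this state, and one update changes every such function by at most some $\lambda$. We keep the functions of the outstanding rounds in the potential, together with $\lambda/2$ times the square of their number. An update that leaves $m$ gradients outstanding costs $\lambda/2$ as it would without delays, plus $\lambda m$ for disturbing those functions. The square releases exactly $\lambda((m+1)^2-m^2)/2=\lambda m+\lambda/2$. The second idea is to measure progress against the comparator of the \emph{oldest} outstanding round. That round only moves forward, and for in-order feedback it is the round being processed. Both cases of the theorem then come from the same inequality.

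Section~\ref{sec:related} discusses earlier analyses and the ideas we borrow from them. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes. The lower bound and the bandit results of \citet{Wan25} are separate theorems, which we do not revisit.

\section{Related Work}
\label{sec:related}
We first recall work on each of the two difficulties, and then compare the proofs that handle both.

\subsection{Arbitrary Delays}
\citet{Weinberger02} and \citet{Joulani13} cope with delays by running many copies of a non-delayed learner, which gives $O(\sqrt{dT})$ static regret. \citet{Quanrud15} obtain $O(\sqrt{\bar{d}T})$ with one copy of OGD, and \citet{Korotin20} analyze delayed Hedge. \citet{Joulani16} pass the feedback to one learner in arrival order, and split the static regret into a non-delayed regret and a drift of the predictions. \citet{Ryabchenko26} develop this approach on a common timeline of queries and arrivals. Among other identities, they show that the number of outstanding gradients has the same total over queries as over arrivals. We use the same timeline, and our square term is a potential form of this double counting. Accounting for gradients that have not yet been applied is also familiar from the virtual iterates of asynchronous optimization \citep{Mania17,Mishchenko22}.

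\subsection{Dynamic Regret}
Without delays, OGD has dynamic regret $O(\sqrt{T}(P_T+1))$ \citep{Zinkevich03}. \citet{Zhang18} reach the optimal $O(\sqrt{T(P_T+1)})$ with Ader, which runs Hedge \citep{Freund97} over a geometric grid of learning rates. We pay for a moving comparator as the former paper does, and select a grid point as the latter does.

\subsection{Additional Discussions}
Three later works obtain comparable rates with other algorithms. \citet{WanCOLT25} shows that combining Ader with the reduction of \citet{Joulani13} gives $O(\sqrt{dT(P_T+1)})$, but this does not cover the average-delay part of the theorem. \citet{Qiu26} reduce delays to movement costs proportional to the number of missing gradients, a charge that also appears in our update step. On unconstrained domains, they obtain the average-delay rate up to logarithmic factors without assuming in-order arrival. \citet{Jacobsen26} do the same on bounded domains, and also give guarantees on subintervals. These two works solve harder problems, and their reduction must be completed by a learner for time-varying movement costs. They build it from parameter-free mirror descent or sleeping experts, together with adaptive batching. None of the three states the explicit bound for Mild-OGD, for which the only proof we know is the original one.

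\section{Main Results}
\label{sec:main}
This section fixes the setting, recalls the algorithm, and states the two guarantees.

\subsection{Necessary Assumptions}
We work under the full-information assumptions of \citet{Wan25}.
\begin{assum}
\label{assum1}
Each $f_t$ is convex and $G$-Lipschitz on $\K$. As in the original analysis, this is understood in the form $\|\nabla f_t(\x)\|_2\leq G$ for $\x\in\K$.
\end{assum}
\begin{assum}
\label{assum2}
The set $\K$ is closed and convex, $\ze\in\K$, and $\|\x\|_2\leq R$ for all $\x\in\K$.
\end{assum}
The third assumption, on in-order arrival, is in force only where we say so.
\begin{assum}
\label{assum3}
The arrival round $t+d_t-1$ is nondecreasing in $t$.
\end{assum}

\subsection{Multiple Delayed Online Gradient Descent (Mild-OGD)}
Let $\F_t=\{s\in[T]\mid s+d_s-1=t\}$ index the gradients that arrive in round $t$, and let $\Pi_\K$ be the Euclidean projection onto $\K$. Algorithm~\ref{alg} is Mild-OGD with its two levels written together. \citet{Wan25} apply all the exponential factors of a round at once. Applying them one at a time gives the same weights at the end of the round.

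\begin{algorithm}[t]
\caption{Mild-OGD \citep{Wan24,Wan25}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha>0$ and learning rates $\HH=\{\eta_1<\dots<\eta_N\}$
\STATE \textbf{Initialization:} $\y^{\eta_i}=\ze$ and $w^{\eta_i}=\frac{N+1}{i(i+1)N}$ for $i\in[N]$
\FOR{$t=1,\dots,T$}
\STATE Record $\x_t^\mu=\y^\mu$ and $w_t^\mu=w^\mu$ for $\mu\in\HH$, and play $\x_t=\sum_{\mu\in\HH}w_t^\mu\x_t^\mu$
\STATE \emph{Query:} request $\g_t=\nabla f_t(\x_t)$
\FOR{$s\in\F_t$, from smallest to largest}
\STATE \emph{Update:} with $\ell_s^\mu=\langle\g_s,\x_s^\mu\rangle$, set simultaneously for all $\mu\in\HH$
\[
\y^\mu\leftarrow\Pi_\K(\y^\mu-\mu\g_s),\qquad
w^\mu\leftarrow\frac{w^\mu e^{-\alpha\ell_s^\mu}}{\sum_{\nu\in\HH}w^\nu e^{-\alpha\ell_s^\nu}}
\]
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

At the start of round $t$, the number of outstanding gradients is $m_t=t-1-\sum_{i<t}|\F_i|$. Each $\g_s$ is counted in at most $d_s-1$ rounds, so
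\begin{equation}
\label{eq:beta}
\beta:=\sum_{t=1}^T(m_t+1)\leq\bar{d}T .
\end{equation}
We keep the original parameters:
\begin{equation}
\label{eq:param}
N=\left\lceil\tfrac12\log_2T\right\rceil+1,\qquad \eta_i=\frac{2^iR}{G\sqrt{2\beta}},\qquad \alpha=\frac{1}{GR\sqrt{\beta}} .
\end{equation}

\begin{thm}
\label{thm1}
Suppose Assumptions~\ref{assum1} and~\ref{assum2} hold, and run Algorithm~\ref{alg} with \eqref{eq:param}. For all $\uu_1,\dots,\uu_T\in\K$,
\begin{equation}
\label{eq:main}
\DR\leq\left(3\sqrt{R(2R+P_T)}+2R\ln(k+1)+R\right)G\sqrt{\bar{d}T}+C,
\end{equation}
where $k=\lfloor\log_2\sqrt{(P_T+2R)/(2R)}\rfloor+1$ and
\[
C=\begin{cases}
0&\text{under Assumption~\ref{assum3},}\\
\min\{2TGR,\ (d-1)GP_T\}&\text{otherwise.}
\end{cases}
\]
\end{thm}
This is Theorem 2 of \citet{Wan25}, with $(d-1)GP_T$ in place of their $2dGP_T$. A minimum is at most the geometric mean, so $C\leq G\sqrt{2RdTP_T}$, and the two rates in the introduction follow. The same argument also bounds $C$ in terms of the average delay.

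\begin{thm}
\label{thm2}
Under the hypotheses of Theorem~\ref{thm1}, and for any arrival order, \eqref{eq:main} also holds with $C=G\sqrt{8R(\bar{d}-1)TP_T}$. In particular, $\DR=O(\sqrt{\bar{d}T(P_T+1)})$.
\end{thm}

\begin{remark}
Up to logarithmic factors, the rate in Theorem~\ref{thm2} is known for other algorithms \citep{Qiu26,Jacobsen26}. The theorem adds that the unmodified Mild-OGD already attains it, without those factors.
\end{remark}

\section{Theoretical Analysis}
\label{sec:analysis}
The arguments below concern one fixed run and one fixed comparator sequence. Gradients due after round $T$ affect neither the decisions $\x_t$ nor the counts $m_t$, so we let them arrive in round $T$. This only shortens delays, and it preserves Assumption~\ref{assum3}.

\subsection{Proof of Theorem \ref{thm1}}
Fix $\eta\in\HH$, and put $\lambda=\alpha G^2R^2+\eta G^2$. The \emph{state} is $\z=(\w,\y)$, where $\w=(w^\mu)_{\mu\in\HH}$ and $\y=\y^\eta$. With $\bl_t=(\ell_t^\mu)_{\mu\in\HH}$, define
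\[
r_t(\z)=\langle\bl_t,\w\rangle-\ell_t^\eta+\langle\g_t,\y-\uu_t\rangle,
\qquad
D(\z,\uu)=\frac1\alpha\ln\frac{1}{w^\eta}+\frac{\|\y-\uu\|_2^2-\|\uu\|_2^2}{2\eta}.
\]
The following lemma, proved in Section~\ref{sec:lem}, describes a single update.
\begin{lem}
\label{lem1}
If the update with $\g_s$ takes $\z$ to $\z'$, then for all $\uu\in\K$ and $j\in[T]$,
\[
D(\z',\uu)-D(\z,\uu)+r_s(\z)\leq\frac\lambda2+G\|\uu_s-\uu\|_2
\qquad\text{and}\qquad
|r_j(\z')-r_j(\z)|\leq\lambda .
\]
\end{lem}

At any moment, let $\U$ be the set of rounds whose gradients have been queried but not yet used. We also keep a \emph{pointer} $o\in[T]$, which starts at $1$ and never decreases. We will choose its moves later, and write $o_s$ for its value during the update with $\g_s$. The potential is
\[
\Phi=D(\z,\uu_o)-\sum_{j\in\U}r_j(\z)+\frac\lambda2|\U|^2 .
\]
It changes in three ways.
\begin{itemize}
\item \emph{The query in round $t$.} The index $t$ joins the $m_t$ indices in $\U$. The state is $\z=(\w_t,\x_t^\eta)$, so $r_t(\z)=\langle\g_t,\x_t-\uu_t\rangle\geq f_t(\x_t)-f_t(\uu_t)$ by convexity. Hence
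\[
\Delta\Phi\leq-\big(f_t(\x_t)-f_t(\uu_t)\big)+\lambda\left(m_t+\tfrac12\right).
\]
\item \emph{The update with $\g_s$.} The index $s$ leaves $\U$. If $m$ indices remain, Lemma~\ref{lem1} gives
\[
\Delta\Phi\leq\left(\frac\lambda2+G\|\uu_s-\uu_{o_s}\|_2\right)+\lambda m+\frac\lambda2\left(m^2-(m+1)^2\right)=G\|\uu_s-\uu_{o_s}\|_2 .
\]
\item \emph{A move of the pointer from $o$ to $o'$.} The function $D(\z,\cdot)$ is affine with gradient $-\y/\eta$, so $\Delta\Phi\leq R\|\uu_{o'}-\uu_o\|_2/\eta$. Because the pointer never decreases, all its moves together add at most $RP_T/\eta$.
\end{itemize}
The set $\U$ is empty at both ends of the run. Thus $\Phi$ starts at $\alpha^{-1}\ln(1/w_1^\eta)$ and ends at a value of at least $-R^2/(2\eta)$. Adding up the changes yields
\begin{equation}
\label{eq:master}
\DR\leq\frac1\alpha\ln\frac{1}{w_1^\eta}+\frac{R^2/2+RP_T}{\eta}+\lambda\beta+G\sum_{s=1}^T\|\uu_s-\uu_{o_s}\|_2 .
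\end{equation}

We now choose the pointer: just before each update, move it to $\min\U$. This is the smallest index whose gradient is still unused, so it never decreases. Under Assumption~\ref{assum3}, we have $o_s=s$, and the last term of \eqref{eq:master} vanishes. In general $o_s\leq s\leq o_s+d-1$, because $\g_{o_s}$ is still outstanding after the query in round $s$. Expand each $\|\uu_s-\uu_{o_s}\|_2$ by the triangle inequality. The increment $\|\uu_t-\uu_{t-1}\|_2$ occurs only when $o_s<t\leq s$, and hence only for $t\leq s\leq t+d-2$. The last term of \eqref{eq:master} is therefore at most $(d-1)GP_T$. It is also at most $2TGR$ by Assumption~\ref{assum2}, so in every case it is at most $C$.

It remains to choose $\eta$. Since $0\leq P_T\leq2R(T-1)$, the number $\rho=\sqrt{(P_T+2R)/(2R)}$ lies in $[1,\sqrt{T}]$, and so $k\in[N]$. Take $\eta=\eta_k=2^{k-1}\eta_1$, and let $\eta_\ast=\rho\eta_1=\sqrt{R(2R+P_T)}/(G\sqrt\beta)$. Then $\eta_\ast/2\leq\eta\leq\eta_\ast$ and $1/w_1^{\eta}\leq(k+1)^2$, which give
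\begin{align*}
\frac{R^2/2+RP_T}{\eta}+\eta G^2\beta&\leq3G\sqrt{R(2R+P_T)\beta},\\
\frac1\alpha\ln\frac{1}{w_1^\eta}+\alpha G^2R^2\beta&\leq\big(2\ln(k+1)+1\big)GR\sqrt\beta .
\end{align*}
Inserting these two bounds and \eqref{eq:beta} into \eqref{eq:master} proves \eqref{eq:main}. \qed

\subsection{Proof of Lemma \ref{lem1}}
\label{sec:lem}
Both parts are textbook calculations, the second being the one behind Hoeffding's lemma. The projection is nonexpansive and fixes $\y$ and $\uu$, so
\begin{equation}
\label{eq:ogd}
|\langle\g_j,\y'-\y\rangle|\leq\eta G^2,
\qquad
\frac{\|\y'-\uu\|_2^2-\|\y-\uu\|_2^2}{2\eta}\leq-\langle\g_s,\y-\uu\rangle+\frac{\eta G^2}{2}.
\end{equation}
Join $\w$ to $\w'$ by the probability vectors $w^\mu(\theta)\propto w^\mu e^{-\theta\ell_s^\mu}$, $0\leq\theta\leq\alpha$. Differentiation gives
\[
\frac{\mathrm{d}}{\mathrm{d}\theta}\ln w^\mu(\theta)=\langle\bl_s,\w(\theta)\rangle-\ell_s^\mu,
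\qquad
\frac{\mathrm{d}}{\mathrm{d}\theta}\langle\bl_j,\w(\theta)\rangle=-\operatorname{Cov}_{\mu\sim\w(\theta)}(\ell_j^\mu,\ell_s^\mu).
\]
Every $\ell_t^\mu$ lies in $[-GR,GR]$, so the covariance has absolute value at most $G^2R^2$ by the Cauchy--Schwarz inequality. Integrating the second identity, and then the first with $\mu=\eta$, we get
\begin{equation}
\label{eq:hedge}
|\langle\bl_j,\w(\theta)-\w\rangle|\leq\theta G^2R^2,
\qquad
\frac1\alpha\ln\frac{w^\eta}{w^\eta(\alpha)}\leq\ell_s^\eta-\langle\bl_s,\w\rangle+\frac{\alpha G^2R^2}{2}.
\end{equation}
The left inequalities of \eqref{eq:ogd} and \eqref{eq:hedge}, at $\theta=\alpha$, give $|r_j(\z')-r_j(\z)|\leq\lambda$. The right inequalities add up to
\[
D(\z',\uu)-D(\z,\uu)\leq-r_s(\z)+\frac\lambda2+\langle\g_s,\uu-\uu_s\rangle,
\]
and the last term is at most $G\|\uu_s-\uu\|_2$. \qed

\subsection{Proof of Theorem \ref{thm2}}
In \eqref{eq:master}, let the pointer be the current round, so that $o_s=s+d_s-1$. We separate short delays from long ones, as in the skipping technique of \citet{Thune19}, but only in the analysis. Fix a real $L>0$. Among the terms $\|\uu_s-\uu_{o_s}\|_2$ with $d_s-1\leq L$, the increment $\|\uu_t-\uu_{t-1}\|_2$ occurs only for $t-L\leq s<t$, and hence at most $L$ times. There are at most $(\bar{d}-1)T/L$ other terms, each bounded by $2R$. Therefore
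\[
\sum_{s=1}^T\|\uu_s-\uu_{o_s}\|_2\leq\inf_{L>0}\left(LP_T+\frac{2R(\bar{d}-1)T}{L}\right)=\sqrt{8R(\bar{d}-1)TP_T}.
\]
The other terms of \eqref{eq:master} do not depend on the pointer, and are bounded as before. \qed

\section{Conclusion}
\label{sec:conclusion}
The dynamic regret bound of Mild-OGD follows from a one-step lemma and a single potential. The proof needs no re-indexing by arrival order, no separate regret bounds for the two levels, no auxiliary run, and no FTRL theory. The arrival order enters only through a pointer to the comparator sequence. Pointing at the oldest outstanding round gives the theorem of \citet{Wan25}, and pointing at the current round gives its average-delay rate for every arrival order.

\end{document}
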